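# When Is a Higher-Order Iteration Function Faster on a Positive Definite System?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be symmetric positive definite, and let $F_t$ be the iteration function of the *Centering Triangle Algorithm* (CTA) of order $t$, that is, one cycle of the minimal residual method restarted every $t$ steps. One application of $F_t$ is at least as good as $t$ applications of $F_1$. We ask whether this advantage survives iteration, on the same system, from the same residual, in exact arithmetic.

First, we show that every order can be the only fast one. Given $1\le s\le T$, there are a very small fixed tolerance and systems of fixed dimension, with arbitrarily large condition number $\kappa$, on which $F_s$ needs $O(1)$ iterations while every other $F_t$ with $t\le T$ needs $\Omega(\kappa)$. The examples survive small perturbations. In particular, steepest descent can beat restarted conjugate gradients of any prescribed restart length by an arbitrarily large factor.

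We then compare the asymptotic rates $\rho_t$. For $s<t$, every $H$, and almost every initial residual, $\rho_t\le\rho_s^{\,2\lfloor t/2s\rfloor}$, and this exponent is optimal. Thus a higher order guarantees a gain exactly when it is at least twice the lower one.

Finally, for $s=1$ this inequality holds for every initial residual. For each $t>s\ge2$, exceptional residuals make $\rho_s$ arbitrarily small while $\rho_t$ stays bounded away from zero.

## 1 Introduction

Kalantari [8] studies a family of iteration functions $F_1,F_2,\dots$ acting on the residual of a linear system $Ax=b$. They are defined through $H=AA^T$, or $H=A$ when $A$ is symmetric positive semidefinite. The residuals of a consistent system lie in the range of $H$, so we take $H$ to be symmetric positive definite (SPD). Let $\mathcal P_t$ be the set of real polynomials $p$ of degree at most $t$ with $p(0)=1$. Then
$$F_t(r)=p(H)r,\qquad \text{where } p\in\mathcal P_t \text{ minimizes }\|p(H)r\|.$$
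We call $p$ the *restart polynomial* and let $F_0$ be the identity.

**Definition 1.** The *orbit* of $r_0\neq0$ under $F_t$ is $r_k(t)=F_t^{\circ k}(r_0)$, $k\ge0$. Its *iteration count* and *asymptotic rate* are
$$I_t(\varepsilon)=\min\{k:\|r_k(t)\|\le\varepsilon\|r_0\|\},\qquad \rho_t=\lim_{k\to\infty}\frac{\|r_{k+1}(t)\|}{\|r_k(t)\|}.$$
We set $\rho_t=0$ if the orbit reaches zero. Otherwise the limit exists by Lemma 1.

If $e_k$ are the errors of conjugate gradients (CG) for $Hx=b$, restarted every $t$ steps, then $H^{1/2}e_k$ is an orbit of $F_t$. Hence our results also apply to restarted CG in the energy norm, where $t=1$ is steepest descent.

In [8] it is shown that $\|F_t(r)\|\le\|F_1^{\circ t}(r)\|$, and from this that $I_t(\varepsilon)=O(\kappa t^{-1}\ln\varepsilon^{-1})$, where $\kappa$ is the condition number of $H$. The summary of that article describes this as $F_t$ needing at most $1/t$ of the iterations of $F_1$. What is proved there is a comparison of upper bounds. The two orbits separate after one iteration, so it is natural to ask: *on a given system, when does a higher order actually need fewer iterations?*

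For nonsymmetric matrices, a longer restart can slow GMRES down. See Eiermann, Ernst and Schneider [4] and Embree [5], who gives a nonnormal example on which GMRES(1) terminates and GMRES(2) stagnates. Such behavior is impossible for SPD matrices: every order converges, and an orbit that does not terminate in one iteration never terminates. We know of no earlier SPD example in which a longer restart loses by an unbounded factor.

For a single order much is known. The ratios of consecutive residual norms are nondecreasing (Forsythe [6], Vecharynski and Langou [9]). A residual involving exactly $t+1$ eigenvalues lies on a two-cycle of directions [6, 2]. Zhuk proved local convergence near such cycles, and also that the restart polynomials always converge along even and along odd iterations. For an account of his work, and the resolution of Forsythe's conjecture on the directions themselves, see Colbrook, Stepaniants and Townsend [3].

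For steepest descent, Akaike [1] bounded the asymptotic rate from below under a side condition on the orbit. Yu [10] established the bound for almost every starting vector. Section 5.2 treats every starting vector, including those whose orbit annihilates an eigencomponent exactly.

### 1.1 Summary of Our Results

Section 2 recalls the properties of a single orbit and gives two tools for building examples.

Section 3 concerns iteration counts. Given $1\le s\le T$, Theorem 1 gives a tolerance $\varepsilon$ and systems of fixed dimension with $I_s(\varepsilon)=O(1)$ and $I_t(\varepsilon)=\Omega(\kappa)$ for all other $t\le T$, as $\kappa\to\infty$. For fixed $\varepsilon$, this is the largest order in $\kappa$ that the bound of [8] allows.

Section 4 concerns asymptotic rates for $s<t$. Theorem 2 shows that $\rho_t\le\rho_s^{\,2\lfloor t/2s\rfloor}$ for almost every $r_0$. The inequality follows quickly from Zhuk's convergence theorem, and the main work is to show that its exponent is optimal on open sets of residuals. When $s<t<2s$, we obtain $\rho_s$ arbitrarily near $0$ together with $\rho_t$ arbitrarily near $1$.

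Section 5 determines when "almost every" can be replaced by "every". It can for $s=1$ (Theorem 3), and it cannot for any $s\ge2$ and $t\geq 2s$ (Theorem 4). Consequently, the factor $t$ over $F_1$ is asymptotically guaranteed on every system when $t$ is even. For odd $t\geq3$ the best guaranteed factor is $t-1$.

## 2 Auxiliary Results on the Iterations of $F_t$

An orbit lies in the span of the spectral projections of $r_0$. We may therefore take $H$ diagonal with distinct eigenvalues and write $r(\lambda)$ for the entry of $r$ at $\lambda$. The *support* of $r$ is $\{\lambda:r(\lambda)\ne0\}$, and its cardinality is the *grade* of $r$.

For a finite set $B$ of positive numbers, let $\ell_a$, $a\in B$, be its Lagrange basis polynomials, and put
$$E(B)=\Big(\sum_{a\in B}|\ell_a(0)|\Big)^{-1}.$$
The numbers $\ell_a(0)$ alternate in sign, starting with a positive one at $\min B$. We write $x\asymp y$ when $|x/y|$ is bounded above and away from zero.

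### 2.1 Relating Consecutive Residuals

The following facts are known: for (i) and (ii) see [6, 9], for (iii) see [7], and for (iv), due to Zhuk, see [3, Lemma 2.1]. We include short proofs.

**Lemma 1.** *Let $r_0$ have grade greater than $t$. Write $r_{k+1}=F_t(r_k)=p_k(H)r_k$, $u_k=r_k/\|r_k\|$, and $\varrho_k=\|r_{k+1}\|/\|r_k\|$.*

*(i) Every $r_k$ has grade greater than $t$. The polynomial $p_k$ is unique, has $t$ simple roots in the convex hull of the support of $r_0$, and is a continuous rational function of $(H,r_0)$. Moreover,*
$$r_{k+1}^Tq(H)r_k=q(0)\|r_{k+1}\|^2\qquad(\deg q\le t).\tag{1}$$

*(ii) The ratios $\varrho_k$ are nondecreasing, and $\sum_k\|u_{k+2}-u_k\|^2<\infty$.*

*(iii) If $B$ consists of $t+1$ points of the support of $r_0$, then*
$$\|r_1\|^{-2}\le\sum_{a\in B}\ell_a(0)^2/r_0(a)^2,$$
*with equality when $B$ is the whole support. In particular, the vector $v_B$ with entries $|\ell_a(0)|^{1/2}$ satisfies $\|F_t(v_B)\|=E(B)\|v_B\|$.*

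*(iv) The sequences $p_{2k}$ and $p_{2k+1}$ converge.*

*Proof.* (i), (ii): The minimizer is characterized by $r_{k+1}\perp q(H)r_k$ for $\deg q\le t$, $q(0)=0$. Applying this to $q-q(0)p_k$ gives (1). Taking $q=p_{k+1}$ in (1) gives $r_{k+2}^Tr_k=\|r_{k+1}\|^2$. Hence no residual vanishes, and all grades exceed $t$. Also $u_{k+2}^Tu_k=\varrho_k/\varrho_{k+1}$, which proves (ii).

The polynomial $p_k$ is the orthogonal polynomial of degree $t$ for the weights $\lambda r_k(\lambda)^2$, which locates its roots. Its coefficients solve the nonsingular *auxiliary equation* of [8], formed from the moments $r_k^TH^ir_k$, $1\le i\le2t$.

(iii): Apply the Cauchy–Schwarz inequality to $1=p(0)=\sum_a\ell_a(0)p(a)$.

(iv): Any limit point $u$ of the $u_k$ satisfies $\|p(H)u\|\ge\varrho_0$ for all $p\in\mathcal P_t$, so its grade exceeds $t$. By compactness, $\|q(H)u_k\|\ge c|q|$ for all $k$ and $\deg q\le t$, where $|q|$ is the norm of the coefficient vector.

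Put $q=p_k-p_{k+2}$ and $e=u_{k+2}-u_k$. By (1),
$$\|q(H)u_{k+2}\|^2=u_{k+2}^T(qp_k)(H)u_{k+2}=e^T(qp_k)(H)e.$$
The other terms in the expansion vanish because $q(H)u_{k+1}$ is orthogonal to both $u_k$ and $u_{k+2}$. Thus $|p_k-p_{k+2}|=O(\|e\|^2)$, which is summable. ∎

### 2.2 Reversing an Iteration

Put $G_v(z)=\sum_\lambda\lambda v(\lambda)^2/(\lambda-z)$. This function has exactly one zero, which is simple, between any two consecutive points of the support of $v$.

**Lemma 2.** *Let $v$ have grade greater than $t$, and let the roots of $p\in\mathcal P_t$ be $t$ distinct zeros of $G_v$. Define $r(\lambda)=v(\lambda)/p(\lambda)$ on the support of $v$. Give $r$ arbitrary entries at the roots of $p$, adjoining these to the spectrum as needed. Then $F_t(r)=v$, with restart polynomial $p$. Conversely, if $F_t(r)=v\ne0$, the roots of the restart polynomial are zeros of $G_v$.*

*Proof.* For $\deg q<t$, partial fractions express $v^THq(H)r=\sum\lambda v(\lambda)^2q(\lambda)/p(\lambda)$ as a linear combination of the values of $G_v$ at the roots of $p$. So it vanishes. For the converse, use (1) with the polynomial $\lambda p(\lambda)/(\lambda-\zeta)$, where $\zeta$ is a root of $p$. ∎

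We call the passage from $v$ to $r$ a *backward step*.

### 2.3 Decoy Eigenvalues

Our examples have a few eigenvalues, the *decoys*, whose entries are much larger than all others. A sufficiently high order removes them at once.

**Lemma 3.** *Consider a sequence of residuals $r_0=d\oplus\omega b$, where $d$ and $b$ have supports $D$ and $B$ with $|D|=n\le t<|B|$. Suppose the eigenvalues converge to distinct positive limits, $b$ converges to a vector without zero entries, and $\min_{a\in D}|d(a)|/\omega\to\infty$. Use the same letters for the limits, and put $\Pi(\lambda)=\prod_{a\in D}(1-\lambda/a)$.*

*(i) $F_t(r_0)/\omega\to0\oplus F_{t-n}(\Pi(H)b)$.*

*(ii) If $|B|=t+1$, the limit $b$ can be chosen so that $\|r_2(t)\|/\|r_1(t)\|\to E(B)$. In that case $\liminf\rho_t\ge E(B)$.*

*Proof.* (i): Let $V=\|F_{t-n}(\Pi(H)b)\|$. Using test polynomials that vanish on $D$ gives $\|F_t(r_0)\|/\omega\le V+o(1)$. Hence the restart polynomial $p$ tends to zero on $D$, and $\|p(H)b\|\le V+o(1)$, which bounds its coefficients.

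Every limit of $p$ is thus a multiple of $\Pi$ attaining the minimum $V$, and that minimizer is unique. So the part of $F_t(r_0)/\omega$ on $B$ converges as claimed. Its norm tends to $V$, so the part on $D$ tends to zero.

(ii): By Lemma 2 there is a vector $v'$ with support $B$ and $F_{t-n}(v')=v_B$. Take $b=\Pi(H)^{-1}v'$ and apply Lemma 1. ∎

## 3 Comparison of Iteration Counts

Fix $T\ge2$, $1\le s\le T$, and a multiple $N$ of $2\cdot T!$ with $N\ge6T^2$.

The construction has three parts. Two clusters of eigenvalues can be reduced by a polynomial of degree $N$ only if its roots are divided between them in the right proportion. Decoys steer $F_s$ to that proportion, while higher orders remove the decoys and then fail to find it. Finally, remote eigenvalues stall every order after $N$ matrix-vector products.

### 3.1 An Auxiliary Lemma on Two Clusters

Put $n_Y=N/(2s)$ and $n_X=N-n_Y$. For small $\delta>0$, let
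$$X=\{1+i\delta:1\le i\le N+1\},\qquad Y=\{2+i\delta^T:1\le i\le N+1\}.$$
Let $b$ have entries $\delta^{-n_X}$ on $X$ and $\delta^{-Tn_Y}$ on $Y$. If $P(\lambda)=\prod(1-\lambda/\theta)$ has at most $N$ roots $\theta$, all in $[1,3]$, then
$$\|P(H)b\|\asymp\max\Big\{\delta^{-n_X}\prod_\theta\max(\delta,|\theta-1|),\ \ \delta^{-Tn_Y}\prod_\theta\max(\delta^T,|\theta-2|)\Big\},\tag{2}$$
with constants depending only on $N$.

The upper bound is immediate. For the lower bound, some $\lambda\in X$ is at distance at least $\delta/2$ from every root, and then $\max(\delta,|\theta-1|)\le(2N+3)|\theta-\lambda|$. The same argument applies to $Y$.

In particular, a polynomial with $n_X$ roots in $[1,1+\delta]$ and $n_Y$ roots at $2$ satisfies $\|P(H)b\|\le C_0$, with $C_0$ independent of $\delta$. The next lemma shows that no orbit does as well, even with a free choice of its first polynomial.

**Lemma 4.** *Let $t\le T$, and let $p$ range over the polynomials in $\mathcal P_t$ with $t$ roots in $[1,3]$. Then*
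$$\inf_p\big\|F_t^{\circ(N/t-1)}(p(H)b)\big\|\to\infty\qquad\text{as }\delta\to0.$$

*Proof.* Put $K=N/t$, $r_1=p(H)b$, and $r_{k+1}=F_t(r_k)$. Suppose $r_K$ is bounded along some sequence $\delta\to0$ and some choice of $p$.

We first locate the $N$ roots used. Put
$$\alpha(\theta)=\max(1,|\theta-1|/\delta),\qquad \beta(\theta)=\max(1,|\theta-2|/\delta^T)^{1/T}.$$
By (2), $\prod\alpha=O(\delta^{-n_Y})$ and $\prod\beta=O(\delta^{-n_X})$. Hence $\prod_\theta\delta\,\alpha(\theta)\beta(\theta)=O(1)$.

A factor of this product is at least $\alpha(\theta)/2$ if $\theta\le3/2$, and at least $\beta(\theta)/2$ otherwise. So every factor is at least $1/2$, and therefore every factor is bounded. Each root is thus of *type X*, meaning $\theta=1+O(\delta)$, or of *type Y*, meaning $\theta=2+O(\delta^T)$. Pass to a subsequence on which the types are fixed. By (2), exactly $n_X$ roots are of type X and $n_Y$ are of type Y.

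Let $i_k$ and $j_k$ count the roots of types X and Y used after the $k$-th polynomial. Then $i_k+j_k=t(K-k)$, and (2) gives
$$\|r_k\|\asymp\delta^{-L_k},\qquad L_k=\max(i_k,Tj_k).$$
We have $L_K=0$ and $L_{K-1}\ge t$. By Lemma 1(ii), $L_k-L_{k+1}$ is nonincreasing for $k\ge1$. Hence $L_k\ge t(K-k)=i_k+j_k$. It follows that
$$k\ge1,\ j_k>0\quad\Longrightarrow\quad L_k=Tj_k\ge i_k+j_k.\tag{3}$$

Since $j_1\ge n_Y-t>0$, there is a last index $k\geq1$ with $j_k>0$. For it $j_k\le t$, so (3) gives $i_k<T^2$. However, $i_1\ge n_X-t>T^2$. Hence there is a first index $l\in\{2,\dots,k\}$ such that the $l$-th polynomial has a root of type X.

For this index, $i_l\ge n_X-2t>T$ and $j_l\geq j_k>0$. By (3), $j_l\ge2$ and $L_l=Tj_l\ge i_l+2$. Replace that root of type X by $2$. By (2), the exponent $L_l$ becomes
$$\max\big(i_l+1,\,T(j_l-1)\big)<L_l.$$
For small $\delta$ this contradicts the minimality of $\|r_l\|=\|F_t(r_{l-1})\|$. ∎

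### 3.2 Every Order Can Be the Only Fast One

**Theorem 1** (Iteration Counts). *Let $s,T,N$ be as above. There exist $\varepsilon\in(0,1)$, $c>0$ and $\kappa_0$, depending only on $s,T,N$, with the following property. For every $\kappa\ge\kappa_0$ there are an SPD matrix $H$ of order $2N+s+T+4$ and condition number $\kappa$, and a residual $r_0$, such that*
$$I_s(\varepsilon)\le N/s,\qquad I_t(\varepsilon)\ge c\kappa\quad(1\le t\le T,\ t\ne s).$$
*These inequalities also hold for all SPD matrices and residuals in a neighborhood of $(H,r_0)$.*

*Proof.* Fix $\delta$ so small that the infimum in Lemma 4 exceeds $4C_0$ for every $t\le T$. Adjoin to $X\cup Y$ the decoys
$$D=D_1\cup\{2\},\qquad D_1=\{1+i\delta/s:0\le i<s\}.$$
Put $K=N/s$, which is even, and $\omega=\eta^{K-1/2}$. Let $r_0$ have entries $1$ on $D_1$, the entry $\eta$ at $2$, and $\omega b$ on $X\cup Y$. In (I) and (II) we let $\eta\to0$, and implicit constants may depend on $\delta$.

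**(I) The orbit of $F_s$.** Write $r_k=r_k(s)$. All roots lie in $[1,3]$, so the part of $r_k$ on $X\cup Y$ is $O(\omega)$ for $k\le K$. Using the Lagrange basis of $D$ in (1) gives
$$r_{k+1}(a)\,r_k(a)=\ell_a(0)\|r_{k+1}\|^2+O(\omega^2),\qquad a\in D.\tag{4}$$

Let $U_k=D_1$ for even $k$ and $U_k=\{2\}$ for odd $k$. We claim that, for $k\le K-1$,
$$r_k(a)\asymp\eta^k\ \text{ on }U_k,\qquad r_k(a)\asymp\eta^{k+1}\ \text{ on }D\setminus U_k.$$
This holds for $k=0$. Assume it for some $k\le K-2$, so that $\omega=o(\eta^{k+1})$. A test polynomial vanishing on $U_k$ gives $\|r_{k+1}\|=O(\eta^{k+1})$, and Lemma 1(iii) gives the matching lower bound. Then (4) proves the claim for $k+1$.

For $k\le K-2$, equation (4) also shows that
$$p_k(a)=(1+o(1))\,\ell_a(0)\|r_{k+1}\|^2/r_k(a)^2.$$
These values alternate in sign on $D$ and tend to zero on $U_k$. So $s-1$ roots of $p_k$ lie in the convex hull of $D_1$. For even $k$ all $s$ roots converge to $D_1$, and for odd $k$ the remaining root converges to $2$.

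In the last iteration, use the test polynomial $(1-\lambda)^{s-1}(1-\lambda/2)$. It annihilates the entry at $2$, and the entries of $r_{K-1}$ on $D_1$ are $O(\eta^K)=o(\omega)$. In the limit, the product of all $K$ polynomials has $K/2=n_Y$ roots at $2$ and $n_X$ roots in $[1,1+\delta]$. Therefore
$$\limsup\|r_{N/s}(s)\|/\omega\le C_0.$$

**(II) The other orders.** Let $t<s$. Since $r_0$ has at least $t+1$ entries equal to $1$, Lemma 1(iii) bounds $\|r_1(t)\|/\|r_0\|$ away from zero. By Lemma 1(ii), $\|r_{N/t}(t)\|$ stays away from zero as well.

Let $t>s$. By Lemma 3(i), $r_1(t)/\omega\to0\oplus p(H)b$, where $p\in\mathcal P_t$ has $t$ roots in $[1,3]$. Continuity and Lemma 4 give $\lim\|r_{N/t}(t)\|/\omega>4C_0$.

We may therefore fix $\eta$ and $\varepsilon$ so that
$$\|r_{N/s}(s)\|<\varepsilon\|r_0\|<\tfrac12\|r_{N/t}(t)\|\qquad(t\le T,\ t\ne s).\tag{5}$$

**(III) The remote eigenvalues.** Put $M=\kappa/(T+1)$. Adjoin the eigenvalues $M,2M,\dots,(T+1)M$, each with entry $M^{-N-1/2}$, and let $M\to\infty$. The new matrix has condition number $\kappa$.

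Fix $t\le T$. We claim that, for $tk\le N$, the old part of $r_k(t)$ converges to its previous value, and the new entries are $\asymp M^{tk-N-1/2}$.

Assume this for some $k$ with $t(k+1)\le N$. The new entries contribute $O(M^{2(tk-N)-1+2t})=O(1/M)$ to the moments of order at most $2t$. So the next restart polynomial converges to its previous value. That limit has degree exactly $t$, so the new entries are multiplied by factors $\asymp M^t$. This proves the claim. In particular, (5) persists for large $M$.

Now $r=r_{N/t}(t)$ has new entries $\asymp M^{-1/2}$, and $\|r\|\asymp1$. Since $F_t$ subtracts an orthogonal projection,
$$\|r\|^2-\|F_t(r)\|^2=\max_q\frac{(r^Tq(H)r)^2}{\|q(H)r\|^2},$$
where $q\neq0$, $\deg q\le t$ and $q(0)=0$. Write $q(\lambda)=g(\lambda/M)$ with $|g|=1$.

The denominator is at least a constant times $M^{-1}\sum_{i=1}^{T+1}g(i)^2\asymp M^{-1}$. On the old spectrum $q=O(1/M)$, and on the new spectrum $q=O(1)$. Thus $r^Tq(H)r=O(1/M)$. Consequently, for a constant $C$,
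$$\|F_t(r)\|^2>(1-C/M)\|r\|^2.\tag{6}$$

By Lemma 1(ii), the same bound holds at all later iterations. By (5), the norm must still be halved to reach $\varepsilon\|r_0\|$, and this takes $\Omega(M)$ iterations.

Finally, (5) and (6) are finitely many strict inequalities between continuous functions of $(H,r_0)$. They hold in a neighborhood. ∎

## 4 Comparison of Asymptotic Rates for Almost Every Residual

### 4.1 A Fast Two-Cycle

**Example 1.** Fix $0<x_1<\dots<x_{2s}$, and let $D=\{x_1,x_3,\dots,x_{2s-1},x_{2s}\}$. For small $\eta>0$, let $p\in\mathcal P_s$ have the roots $x_2,x_4,\dots,x_{2s-2}$ and $x_{2s}-\eta$. These interlace $D$, so we can define a vector $v$ on $D$ by
$$v(a)^2=\ell_a(0)/p(a)>0.$$

For $\deg q\le s$ we have $(p(H)v)^Tq(H)v=\sum_a\ell_a(0)q(a)=q(0)$. Hence $F_s(v)=p(H)v$ and $\|F_s(v)\|=1$. Put $\rho=1/\|v\|$, so that $\rho^2\asymp\eta$.

Identity (4) holds here without an error term. Applied twice, it gives $F_s^{\circ2}(v)=\rho^2v$. Thus all ratios along the orbit of $v$ equal $\rho$.

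Let $\tilde p$ be the second restart polynomial, and put $Q=p\tilde p$. Then $Q=\rho^2$ on $D$. As $\eta\to0$, this forces $\tilde p(x_{2i-1})\to0$ for $1\le i\le s$. Therefore
$$Q(\lambda)\to\prod_{i=1}^{2s}(1-\lambda/x_i).\tag{7}$$

### 4.2 The Doubling Threshold

**Theorem 2** (Asymptotic Rates). *Let $1\le s<t$ and $j=\lfloor t/2s\rfloor$.*

*(i) For every SPD matrix $H$ and Lebesgue almost every $r_0$, we have $\rho_t\le\rho_s^{2j}$.*

*(ii) There is $c=c(s,t)>0$ such that, for every $\gamma>0$, some SPD matrix of order $s+t+2$ has a nonempty open set of initial residuals on which*
$$0<\rho_s<\gamma,\qquad\rho_t\ge c\,\rho_s^{2j}.$$
*If $t<2s$, the last inequality can be replaced by $\rho_t>1-\gamma$.*

*Proof.* (i): We may assume that $j\geq1$ and that $r_0$ has grade greater than $s$. Let $Q$ be the product of the two limit polynomials of the orbit of $F_s$, given by Lemma 1(iv). It suffices to prove that
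$$|Q(\lambda)|\le\rho_s^2\quad\text{on the support of }r_0.\tag{8}$$
Indeed, $Q^j\in\mathcal P_t$, so (8) gives $\|r_{k+1}(t)\|\le\rho_s^{2j}\|r_k(t)\|$ for every $k$.

If $r_k(s)$ has a nonzero entry at $\lambda$ for every $k$, then $u_{k+2}(\lambda)/u_k(\lambda)\to Q(\lambda)/\rho_s^2$. Since the $u_k$ are unit vectors, (8) holds at $\lambda$.

It remains to see that almost no orbit annihilates an entry. For each $k$ and $\lambda$, the number $p_k(\lambda)$ is a rational function of $r_0$. It is not identically zero, because $k+1$ backward steps from a vector of full support, with no entries added, give an orbit of full support. Its zero set is therefore null, and so is the union over $k$ and $\lambda$.

(ii): Use Example 1 with $x_i=i$. By (7), near each $x_i$ there is an interval of length $\asymp\rho^2$ on which $|Q|\le\rho^2/2$. These intervals miss $D$.

Since $2s(j+1)\ge t+1$, we can choose a set $B$ of $t+1$ points with at most $j+1$ in each interval, at mutual distances at least a constant times $\rho^2$. The Lagrange polynomials of $B$ are then $O(\rho^{-2j})$ at zero. Hence $E(B)\ge c'\rho^{2j}$ for some $c'=c'(s,t)>0$.

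Fix $\eta$, and let $H$ have spectrum $D\cup B$. We claim that $\rho_s\to\rho$ as $r_0\to v\oplus0$. This is a form of Zhuk's local convergence result, and it has a short proof.

Write $r_k(s)=d_k\oplus b_k$ and $\gamma_k=\|b_k\|/\|d_k\|$. Suppose $k$ is even and $u_k$ lies in a sufficiently small fixed neighborhood of $v/\|v\|$. Then $p_kp_{k+1}$ is close to $Q$, so $\gamma_{k+2}\le\frac23\gamma_k$. Using the Lagrange basis of $D$ in (1), at the indices $k$ and $k+1$, gives
$$\frac{d_{k+2}(a)}{d_k(a)}=\frac{\|r_{k+2}(s)\|^2}{\|r_{k+1}(s)\|^2}\big(1+O(\gamma_k^2)\big),\qquad a\in D.$$
So the direction of $d_k$ moves by $O(\gamma_k^2)$ in two iterations, and these movements sum to $O(\gamma_0^2)$. By induction, the even directions remain within $o(1)$ of $v/\|v\|$. The claim follows.

Now take $r_0=v\oplus\omega b$, with $b$ from Lemma 3(ii). As $\omega\to0$,
$$\rho_s\to\rho,\qquad \|r_2(t)\|/\|r_1(t)\|\to E(B).$$
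Fix a small $\omega$. On a neighborhood of $r_0$, the rate $\rho_s$ stays close to $\rho$ by the claim, and the second quantity stays close to $E(B)$ by continuity. The second quantity is a lower bound for $\rho_t$. Taking $\eta$ small proves the first assertion.

If $t<2s$, use $x_i=R^i$ instead. As $\eta\to0$, the set $B$ converges to $t+1$ distinct points among the $x_i$. As $R\to\infty$, the Lagrange polynomial of the smallest of them tends to $1$ at zero, and the others tend to $0$ there. So $E(B)$ can be made arbitrarily close to $1$. ∎

## 5 Comparison of Asymptotic Rates for Every Residual

The proof of (8) gives no information at an eigenvalue whose entry is annihilated. We show that the first order cannot profit from this, whereas every higher order can.

### 5.1 An Auxiliary Lemma on Bordered Matrices

For a symmetric matrix $C$, write $|C|=(C^2)^{1/2}$.

**Lemma 5.** *Let $C$ be symmetric and invertible, and suppose $\beta=h^T|C|^{-1}h<|c|$. Then*
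$$S=\begin{pmatrix}c&h^T\\h&C\end{pmatrix}$$
*is invertible, and $(|S|^{-1})_{11}\le(|c|-\beta)^{-1}$.*

*Proof.* Replacing $S$ by $-S$ if necessary, assume $c>0$. The Schur complement $c-h^TC^{-1}h$ is at least $c-\beta>0$, so $S$ is invertible. Let $S_+$ be obtained by replacing $C$ with $|C|$. It is positive definite, and $(S_+^{-1})_{11}=(c-\beta)^{-1}$.

For $y>0$, put
$$\alpha=c-h^TC(C^2+y^2)^{-1}h,\qquad\mu=1+h^T(C^2+y^2)^{-1}h.$$
Then $((S-\mathrm iy)^{-1})_{11}=(\alpha-\mathrm iy\mu)^{-1}$. Taking imaginary parts gives
$$((S^2+y^2)^{-1})_{11}=\frac{\mu}{\alpha^2+y^2\mu^2}.$$
Passing from $S$ to $S_+$ leaves $\mu$ unchanged and replaces $\alpha$ by a number in $(0,\alpha]$. So this entry does not decrease. The result follows from $|S|^{-1}=\frac2\pi\int_0^\infty(S^2+y^2)^{-1}\,dy$. ∎

### 5.2 The First-Order Case

**Theorem 3** (Comparison with $F_1$). *For every SPD matrix $H$, every $r_0\neq0$, and every $t\ge2$,*
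$$\rho_t\le\rho_1^{\,2\lfloor t/2\rfloor}.$$

*Proof.* We may assume that the grade of $r_0$ exceeds one. We prove (8) for $s=1$ at the annihilated eigenvalues.

Write $r_k=r_k(1)$ and $g_k=(-1)^kH^{1/2}r_k/\|H^{1/2}r_k\|$. Then $p_k(\lambda)=1-\lambda/\theta_k$ with $\theta_k=g_k^THg_k$, and
$$Hg_k=\theta_kg_k+\sigma_kg_{k+1},\qquad g_k\perp g_{k+1},\qquad\sigma_k>0.$$
By Lemma 1(ii), along a subsequence of even indices we have $g_k\to g$, $g_{k+1}\to g'$ and $g_{k+2}\to g$. In the limit,
$$Hg=\theta g+\sigma g',\qquad Hg'=\theta'g'+\sigma g.$$
Here $Q(\lambda)=(1-\lambda/\theta)(1-\lambda/\theta')$ and $Q(H)g=\rho_1^2g$, so $\rho_1^2=\sigma^2/(\theta\theta')$. Thus the set where (8) fails is contained in the open set
$$\Omega=\{z\in\mathbb R:|z-\theta||z-\theta'|>\sigma^2\}.$$

Fix $z\in\Omega$ that is not an eigenvalue of $H$. Let $S_k$ be the compression of $H-z$ to $g_k^\perp$. We claim that, for every $k$,
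$$S_k\text{ is invertible}\quad\text{and}\quad\sigma_k^2\,g_{k+1}^T|S_k|^{-1}g_{k+1}<|\theta_k-z|.\tag{9}$$

The span of $g$ and $g'$ is invariant under $H$. So the compression of $H-z$ to $g^\perp$ is the direct sum of the scalar $\theta'-z$, acting on $g'$, and an invertible restriction of $H-z$. The limiting form of (9) is therefore $\sigma^2/|\theta'-z|<|\theta-z|$, which is true. By continuity, (9) holds for arbitrarily large $k$.

We now show that (9) at $k+1$ implies (9) at $k$. Let $W=\{g_k,g_{k+1}\}^\perp$, and let $C$ be the compression of $H-z$ to $W$. Write
$$Hg_{k+1}=\sigma_kg_k+\theta_{k+1}g_{k+1}+h,\qquad h\in W.$$
Then $\sigma_{k+1}g_{k+2}=\sigma_kg_k+h$, and
$$S_{k+1}=\begin{pmatrix}\theta_k-z&0\\0&C\end{pmatrix},\qquad S_k=\begin{pmatrix}\theta_{k+1}-z&h^T\\h&C\end{pmatrix},$$
with first basis vectors $g_k$ and $g_{k+1}$, respectively. Thus (9) at $k+1$ says that $\theta_k\ne z$, that $C$ is invertible, and that
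$$\frac{\sigma_k^2}{|\theta_k-z|}+h^T|C|^{-1}h<|\theta_{k+1}-z|.\tag{10}$$
Lemma 5 now shows that $S_k$ is invertible and that $g_{k+1}^T|S_k|^{-1}g_{k+1}<|\theta_k-z|/\sigma_k^2$. This is (9) at $k$.

Hence (10) holds for all $k$, and so $\sigma_k^2<|\theta_k-z||\theta_{k+1}-z|$. If some $\theta_k$ belonged to $\Omega$, letting $z\to\theta_k$ would give $\sigma_k=0$, a contradiction. Every annihilated eigenvalue equals some $\theta_k$, so it lies outside $\Omega$. This proves (8). ∎

### 5.3 The High-Order Case

**Theorem 4** (Exceptional Residuals). *Let $2\le s<t$. There is $c=c(s,t)>0$ such that, for every $\gamma>0$, some SPD matrix of order $2t+1$ and some initial residual satisfy*
$$0<\rho_s<\gamma,\qquad\rho_t\ge c.$$

*Proof.* Use Example 1 with $x_i=i$. Let $\eta\to0$ along a sequence, passing to subsequences so that the bounded quantities below converge. All backward steps are for $F_s$.

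**(I) The decoys.** We construct a vector $d$ of grade $t$ with two properties. Its orbit under $F_s$ reaches the two-cycle of Example 1. Its restart polynomials have, between them, $t+1$ roots that lie outside the support of $d$ and have distinct limits.

Put $J=t-s-1$. If $J=0$, take $d=v$, since the $2s\ge t+1$ roots of $Q$ qualify. Assume $J\ge1$.

Every vector $w$ constructed below has an orbit that reaches the two-cycle, and its support points have distinct limits. Call a support point *heavy* if its share $\lambda w(\lambda)^2/w^THw$ has a positive limit, and *light* otherwise. We use three observations.

(a) Each light point has the same limit as some zero of $G_w$, and no heavy point does. Indeed, the numerator of $G_w/w^THw$ converges to the product of the linear factors of the light points and the numerator formed from the heavy points alone.

(b) If $F_s(w')=w$, a heavy point of $w$ is light for $w'$. By Lemma 2 and (a), the restart polynomial stays away from zero at that point, so the entry of $w'$ there is $O(\|w\|)$. On the other hand, $\|w\|/\|w'\|\le\rho\to0$ by Lemma 1(ii).

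(c) Suppose we add an entry at a point $z$ whose limit differs from those of the support. Choose it so that $zw(z)^2$ is a fixed multiple $\mu>0$ of the previous value of $w^THw$. Then $z$ is heavy, and the limit of $G_w/w^THw$ has a zero between the limits of $z$ and an adjacent heavy point. This zero determines $\mu$. So $\mu$ can be chosen to keep it outside any given finite set.

The point $z_1=2$ is a root of $p$, and it is not in $D$ because $s\ge2$. Obtain $w_1$ from $v$ by adding an entry at $z_1$ as in (c). Then $F_s(w_1)=F_s(v)$ by Lemma 2.

For $i=1,\dots,J$, proceed as follows. By (c), the entry of $w_i$ at $z_i$ can be chosen so that $G_{w_i}$ has a zero $z_{i+1}$ whose limit differs from $1,\dots,2s$ and from the limits of $z_1,\dots,z_i$. If $i\ge2$, then $z_{i-1}$ is light for $w_i$ by (b), so $G_{w_i}$ also has a zero $z'_{i-1}$ with the same limit as $z_{i-1}$.

Take a backward step from $w_i$ whose roots include these one or two zeros, which is possible since $s\ge2$. If $i<J$, add an entry at $z_{i+1}$ as in (c). Call the result $w_{i+1}$.

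Finally, $z_J$ is light for $w_{J+1}$. Take one more backward step, with a root $z'_J$ having the same limit as $z_J$, and call the result $d$.

The support of $d$ is $D\cup\{z_1,\dots,z_J\}$, which has $t$ points. The following roots lie outside it and have distinct limits: the $2s-1$ roots of $Q$ other than $2$, the points $z'_1,\dots,z'_J$, and $z_{J+1}$. Their number is $2s+J=t+s-1\ge t+1$.

Let $B$ consist of $t+1$ qualifying roots. Since their limits are distinct, $E(B)\ge2c$ for some $c>0$ and all small $\eta$ in the sequence. Fix such an $\eta$ with $\rho<\gamma$.

**(II) Inserting $B$.** Follow the orbit of $d$ until it has used both $p$ and $\tilde p$ and arrived at $\rho^2v$. By Lemma 2, each of these iterations is the reverse of a backward step. Assign each $\lambda\in B$ to the earliest iteration whose polynomial vanishes at $\lambda$.

Repeat the backward steps from $\rho^2v$, now with a small parameter $\omega$. In each step, choose the zeros of $G$ nearest to the original roots, and add the original entries at the perturbed points $z_i$. For each $\lambda\in B$ assigned to that step, also add an entry $\omega c_\lambda$ at the corresponding perturbed root, where $c_\lambda\neq0$.

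Once inserted, a point of $B$ is not an original root of any remaining backward step. The simple zeros in use therefore persist and converge to the original roots as $\omega\to0$.

We obtain a residual $r_0=d_\omega\oplus\omega b_\omega$, whose eigenvalues converge to the support of $d$ together with $B$, and $d_\omega\to d$. The limit of $b_\omega$ at $\lambda$ is $c_\lambda$ divided by a fixed nonzero product of polynomial values. So we can make this limit equal to the vector of Lemma 3(ii).

For small $\omega$, that lemma gives $\rho_t\ge c$. The orbit of $r_0$ under $F_s$ reaches $\rho^2v$ exactly, so $\rho_s=\rho<\gamma$. ∎

## Final Remarks

The comparison between two orders depends on which limit is taken. When the tolerance is suitably fixed and the system varies, neither order dominates the other. When the system is fixed and the tolerance tends to zero, the ratio $I_s(\varepsilon)/I_t(\varepsilon)$ tends to $\ln\rho_t/\ln\rho_s$, provided both rates are positive. For $s<t$ and almost every residual, this limit is at least $2\lfloor t/2s\rfloor$, and no larger bound is valid. In particular, $F_t$ is guaranteed to be asymptotically as efficient as $F_s$ per matrix-vector product, for almost every residual, exactly when $2s$ divides $t$.

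The tolerance in Theorem 1 is extremely small, and the examples are not meant to describe floating-point computation. We do not know whether $F_1$ can beat $F_2$ by an unbounded factor at a moderate tolerance such as $\varepsilon=1/2$. We also leave open whether every ranking of $I_1(\varepsilon),\dots,I_T(\varepsilon)$ occurs on some SPD system.
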